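# The shortest burn-in period for plug-in detection of local changes in sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz and Michailidis detect local changes in a $p$-variate Gaussian graphical model by estimating the precision matrix from $N$ burn-in observations and plugging the estimate into an $\ell_\infty$ statistic of the next $w$ observations. They show that the false alarm probability of a window tends to its nominal level if $N\gg w\log p$. We determine how far this condition can be weakened in their setting of bounded degree, bounded spectrum and $w\gg\log^3p$. For $w=p^{o(1)}$ there is a sharp threshold at $N=8w$. If $N/w$ has a limit above $8$, an explicit estimator gives the nominal level. If it has a positive limit below $8$, then every symmetric estimator with a uniformly consistent diagonal produces a false alarm with probability tending to one in some model. For $w=p^{\gamma+o(1)}$ we find the critical ratio in closed form. It decreases in $\gamma$ from $8$ to $(23+16\sqrt2)/17\approx2.68$. Among such estimators, those that select no false edges have critical ratio $7+4\sqrt3\approx13.93$.

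## 1. Introduction

Gaussian graphical models (GGMs) describe conditional dependence in many multivariate data streams, and monitoring such a stream means comparing new observations with a reference model. The reference model has to be learned from a *burn-in period* and learned again after each alarm. Nothing is monitored in the meantime, so the burn-in length $N$ limits how closely two detectable changes can follow each other.

We study this cost for the test of Keshavarz and Michailidis [13], which targets changes in a few edges. The closest work falls into two groups.

(a) (Monitoring and testing) The test in [13] takes the largest standardized entry of a matrix formed from a window of $w$ observations. Its critical value is derived for a known precision matrix. Theorem 4.1 of [13] shows that this value remains valid with the CLIME estimator [6] when $N\gg w\log p$. The earlier test for global changes [14] is analyzed under a burn-in of order larger than $pw$. Two-sample maximum tests [7, 19] and the bootstrap procedure of [3] build the noise of both samples into their calibration, so they do not address when the oracle critical value can be kept. We know of no previous lower bound on $N$ for that question.

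(b) (Estimation) Entrywise rates for sparse precision matrices, and estimators with asymptotically normal entries, are given in [6, 10, 16]. Sharp constants for recovering the support of a sparse normal mean are given in [5]. These results do not settle our question. The plug-in statistic is quadratic in the estimate, and it tolerates large errors on a small set of entries.

Our contributions, all for graphs of bounded degree and precision matrices of bounded spectrum, are as follows.

(i) We prove a lower bound on the null value of the plug-in statistic for *every* symmetric estimator with a uniformly consistent diagonal. It yields a critical ratio $r_\star$ for $N/w$, below which the worst-case false alarm probability tends to one.

(ii) We construct an estimator that matches the bound. Above $r_\star$, its plug-in statistic has the same null limit law as the oracle statistic. For the polylogarithmic windows recommended in [13], $r_\star=8$.

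(iii) We find the critical ratios for row-sparse estimators and for estimators that select no false edges. The latter is strictly larger than $r_\star$, so an optimal reference model must contain false edges.

Section 2 sets up the problem and defines the estimator. Sections 3 and 4 state the lower and upper bounds, and Section 5 discusses their scope. The proofs are in Section 6, with auxiliary results in Appendices A and B.

### 1.1. Notation

We write $L=\log p$ and $\delta=\sqrt{L/N}$. For a matrix $A$, $\|A\|_{\ell_\infty}$ is the largest absolute entry, $\|A\|$ is the spectral norm, $\|A\|_F$ is the Frobenius norm, and $\|A\|_{\infty\to\infty}$ is the largest absolute row sum. The $u$-th column is $A_{:,u}$. If $A$ is symmetric and $e=\{u,v\}$, then $A_e=A_{uv}$. The matrix $A_{\mathcal I\times\mathcal J}$ is $A$ with the entries outside $\mathcal I\times\mathcal J$ set to zero. Soft thresholding is $\eta(a;b)=\operatorname{sign}(a)(|a|-b)_+$, and $\vee$ denotes the maximum.

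Limits are taken as $p\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ do not depend on $p$. Asymptotic statements are uniform over matrix entries and over the class $\mathcal C$ defined next.

## 2. Problem Formulation

Fix $d\ge2$ and $K>1$. Let $\mathcal C$ be the set of symmetric $p\times p$ matrices with at most $d$ nonzero entries per row and all eigenvalues in $[1/K,K]$. For suitable $d$ and $K$, it contains the unit-diagonal matrices that satisfy Assumption 3.1 of [13].

Under the null hypothesis, $X_1,\dots,X_{N+w}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Omega=\Sigma^{-1}\in\mathcal C$. A pair $u\ne v$ with $\Omega_{uv}=0$ is a *non-edge*. Put
$$\hat\Sigma_N=\frac1N\sum_{i=1}^NX_iX_i^\top,\qquad \hat\Sigma_w=\frac1w\sum_{i=N+1}^{N+w}X_iX_i^\top .$$

### 2.1. The oracle and plug-in tests

For a symmetric $A$ with positive diagonal, define
$$\sigma_{uv}(A)=\sqrt{A_{uu}A_{vv}+A_{uv}^2},\qquad E(A)_{uv}=\frac{\sqrt w\,(A\hat\Sigma_wA-A)_{uv}}{\sigma_{uv}(A)} .$$
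We abbreviate $\sigma_{uv}=\sigma_{uv}(\Omega)$. The oracle statistic of [13] is $E=E(\Omega)$, and the plug-in statistic is $\hat E=E(\hat\Omega)$.

For a level $\pi_0\in(0,1)$, the plug-in test is $\hat T=\mathbb 1(\|\hat E\|_{\ell_\infty}\ge\zeta_{\pi_0})$, where
$$\mathbb P(|\vartheta_w|\ge\zeta_{\pi_0})=\frac{2}{p(p+1)}\log\frac1{1-\pi_0}.$$
Here $\sqrt w\,\vartheta_w$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^w$. As in [13], $\mathbb P_{\rm FA}(\hat T)$ is the null probability that $\hat T=1$ for this one window.

**Assumption 2.1.** $L^3/w\to0$, $\;w/N\to\rho^2$ with $\rho\in(0,\infty)$, and $\log N/\log p\to\gamma\in[0,\infty]$.

Under this assumption $\delta L\to0$ and $\zeta_{\pi_0}\sim2\sqrt L$ (Lemma A.3).

**Definition 2.1.** An *estimator* is a symmetric matrix $\hat\Omega$ with positive diagonal, computed from $X_1,\dots,X_N$ and possibly independent randomness. It is *regular* if $\max_u|\hat\Omega_{uu}-\Omega_{uu}|\to0$ in probability, uniformly over $\mathcal C$.

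Regularity places no condition on the off-diagonal entries or on the spectrum. Some restriction is needed to exclude degenerate choices. For example, $\hat\Omega=\mathbf 1\mathbf 1^\top/(\mathbf 1^\top\hat\Sigma_N\mathbf 1)$ gives $\|\hat E\|_{\ell_\infty}=O_{\mathbb P}(1)$, but only because it monitors a single variance.

### 2.2. The estimator

By Theorem 4 of [6], CLIME with a tuning parameter $C\delta$ has entrywise error at most $C_0\delta$ whp, for suitable $C$ and $C_0$ depending on $d$ and $K$. We use it as a pilot.

**Algorithm 1** (input: $X_1,\dots,X_N$ and $\lambda>0$).

1. Let $\tilde\Omega$ be the CLIME estimate with all entries of modulus at most $C_0\delta$ set to zero.
2. Set $B=2\tilde\Omega-\tilde\Omega\hat\Sigma_N\tilde\Omega$.
3. Set $S_{uv}=\eta\big(B_{uv};\lambda\delta\,\sigma_{uv}(\tilde\Omega)\big)$ for all $u,v$.
4. With $H=\tilde\Omega^{-1/2}(S-\tilde\Omega)\tilde\Omega^{-1/2}$, return
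$$\hat\Omega_\lambda=\tilde\Omega^{1/2}\Big[\tfrac12I+\big(\tfrac14I+H\big)^{1/2}\Big]\tilde\Omega^{1/2}.$$

If $\tilde\Omega$ or $\frac14I+H$ is not positive definite, set $S=\hat\Omega_\lambda=I$.

Debiasing and then thresholding is standard [10, 16]. Step 4 solves the quadratic equation
$$\hat\Omega_\lambda\tilde\Omega^{-1}\hat\Omega_\lambda-\hat\Omega_\lambda=S-\tilde\Omega. \tag{2.1}$$
It removes the second-order bias of $\hat E$, which lets us use thresholds so low that each row of $S$ has polynomially many false edges.

## 3. Lower bound on the burn-in period

Put $s=\sqrt{1+\rho^2}$ and $\lambda_\gamma=\sqrt{2(1-\gamma)_+}$, and define
$$\Lambda=\Big(1+\frac1{\sqrt2}\Big)s\ \vee\ \big(\sqrt2\,s+\rho\lambda_\gamma\big). \tag{3.1}$$
This is strictly increasing in $\rho$. It equals $2$ exactly when $\rho^{-2}=\lim N/w$ equals
$$r_\star(\gamma)=\frac{23+16\sqrt2}{17}\ \vee\ \Big(\lambda_\gamma+\sqrt{1+\lambda_\gamma^2/2}\Big)^2. \tag{3.2}$$

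| $\gamma$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $\ge(3+8\sqrt2)/17\approx0.842$ |
|---|---|---|---|---|---|
| $r_\star(\gamma)$ | $8$ | $6.49$ | $4.95$ | $3.33$ | $2.68$ |

**Theorem 3.1.** Let Assumption 2.1 hold, let $\hat\Omega$ be a regular estimator, and let $\epsilon>0$. There is a sequence $\Omega_p\in\mathcal C$, whose graphs are matchings, such that under the null hypothesis
$$\mathbb P\Big(\|\hat E\|_{\ell_\infty}\ge\big((2\vee\Lambda)-\epsilon\big)\sqrt{\log p}\Big)\to1 .$$
In particular, if $\lim N/w<r_\star(\gamma)$, then $\sup_{\Omega\in\mathcal C}\mathbb P_{\rm FA}(\hat T)\to1$ for every $\pi_0\in(0,1)$.

**Remark 3.1.** The idea of the proof is as follows. Plant a random matching with edge strength $(x+y)\delta$. About $p^{1-y^2/2}$ edges and $p^{2-x^2/2}$ non-edges then have sample correlation near $x\delta$, and no estimator can separate the two groups. Leaving these pairs uncorrected biases $\hat E$ on the edges, while correcting them biases $\hat E$ on the non-edges. Balancing the two effects gives the first term of (3.1).

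The second term comes from the form of the statistic. The correction enters through $(\hat\Omega-I/2)^2$, which is positive semidefinite whatever $\hat\Omega$ is. When $x<\lambda_\gamma$, there are too many ambiguous pairs for such a matrix to correct.

**Corollary 3.1.** Let Assumption 2.1 hold and let $\hat\Omega$ be regular. Then $\sup_{\Omega\in\mathcal C}\mathbb P_{\rm FA}(\hat T)\to1$ in each of the following cases, for every $\gamma$.

(a) Whp every row of $\hat\Omega$ has at most $p^{o(1)}$ nonzero entries, and $\lim N/w<8$.

(b) Whp $\hat\Omega$ vanishes on all non-edges, and $\lim N/w<7+4\sqrt3$.

## 4. Asymptotic analysis of the proposed plug-in test

Put $\Lambda_\lambda=(\sqrt2\,s+\rho\lambda)\vee(2s-\rho\lambda)$. The two terms cross at the value $(1+1/\sqrt2)s$, so
$$\inf_{\lambda>\lambda_\gamma}\Lambda_\lambda=\Lambda. \tag{4.1}$$

**Theorem 4.1.** Let Assumption 2.1 hold, fix $\lambda>\lambda_\gamma$, and take $\hat\Omega=\hat\Omega_\lambda$. Under the null hypothesis, uniformly over $\mathcal C$:

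(a) $\|\hat\Omega-\Omega\|=o_{\mathbb P}(1/\log p)$. In particular, $\hat\Omega$ is regular.

(b) $\|\hat E\|_{\ell_\infty}\le\big((2\vee\Lambda_\lambda)+o_{\mathbb P}(1)\big)\sqrt{\log p}$.

(c) If $\Lambda_\lambda<2$, then $\|\hat E\|_{\ell_\infty}-\|E\|_{\ell_\infty}=o_{\mathbb P}(1/\sqrt{\log p})$ and $\mathbb P_{\rm FA}(\hat T)\to\pi_0$.

If $\lambda>\sqrt2$, then (a)–(c) also hold for $\hat\Omega=S$, and whp the rows of $S$ have $O(1)$ nonzero entries. If $\lambda>2$, then whp $S$ vanishes on all non-edges.

By (4.1) and Theorem 3.1, $2\vee\Lambda$ is the exact minimax constant, over regular estimators, for the null size of $\|\hat E\|_{\ell_\infty}/\sqrt{\log p}$. The three thresholds of Section 3 are also attained.

**Corollary 4.1.** Let Assumption 2.1 hold. If $\lim N/w>r_\star(\gamma)$, some regular estimator has $\mathbb P_{\rm FA}(\hat T)\to\pi_0$ uniformly over $\mathcal C$. If $\lim N/w>8$, it can be chosen to have $O(1)$ nonzero entries per row whp. If $\lim N/w>7+4\sqrt3$, it can be chosen to vanish on all non-edges whp.

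**Remark 4.1.** For $\rho=1/3$ and $\lambda=3/2$ we have $\Lambda_\lambda=\sqrt{20}/3+1/2<2$. So $9w$ burn-in observations and Steps 1–3 with $\lambda=3/2$ give the nominal level for every $w\gg\log^3p$. Any further observations can be discarded.

### 4.1. Behavior under the alternative

The test keeps the detection rate $\sqrt{\log p/w}$ of Theorem 3.3 in [13] against changes that involve a bounded number of nodes.

**Proposition 4.1.** Let Assumption 2.1 hold, let $\lambda>\lambda_\gamma$, and take $\hat\Omega=\hat\Omega_\lambda$. Suppose the window is drawn from $\mathcal N(0,\Sigma')$, where $\Omega'=\Sigma'^{-1}\in\mathcal C$ and $\Omega'-\Omega$ is supported on $\mathcal S\times\mathcal S$ with $|\mathcal S|=O(1)$. Put $\Delta_{uv}=(\Omega\Sigma'\Omega-\Omega)_{uv}/\sigma_{uv}$. If, for a fixed $\epsilon>0$,
$$\|\Delta\|_{\ell_\infty}\ge(2+\rho\lambda+\epsilon)\sqrt{\log p/w},$$
then $\hat T=1$ whp. The term $\rho\lambda$ can be dropped when $\|\Delta\|_{\ell_\infty}$ is attained at a non-edge of $\Omega$.

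## 5. Concluding Remarks

The condition $N\gg w\log p$ of [13] can be replaced by $N\ge(r_\star+\epsilon)w$, and no regular estimator allows a smaller constant. The lower bound concerns the plug-in statistic of [13], not every conceivable test. The results are asymptotic, and the constants should not be read as finite-sample prescriptions. We leave open the boundary case $N/w\to r_\star$ and graphs of growing degree.

## 6. Proofs

For independent uniform points $\omega,\omega'$ on the unit sphere of $\mathbb R^N$, the variable $T=\langle\omega,\omega'\rangle$ has density $c_N(1-t^2)^{(N-3)/2}$ with $c_N\asymp\sqrt N$. Hence, for fixed $x\in(0,3)$,
$$q=q(x):=\mathbb P(x\delta\le T\le3\delta)=p^{-x^2/2+o(1)}. \tag{6.1}$$

We start with the prior used in the lower bound. Fix $x\in(0,2)$ and $y\in(0,\sqrt2)$, and put $\theta=(x+y)\delta$ and $z=1/(pL)$. Draw a matching $M$ of $\{1,\dots,p\}$, of any size, with probability proportional to $z^{|M|}$. Let $A_M$ be its adjacency matrix and set $\Omega=I-\theta A_M$. This lies in $\mathcal C$ for large $p$. A pair of distinct nodes is *free* if both are unmatched.

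**Proposition 6.1.** Let Assumption 2.1 hold. Fix $\tau\in\mathbb R$, $C_1>0$, and $\epsilon>0$ small enough that the exponents below are positive. Let $G$ be a symmetric matrix computed from the burn-in sample and independent randomness. Whp, under the joint law of $M$ and the data, at least one of the following holds.

(A) $G_e\ge-\tau\delta$ for at least $p^{1-y^2/2-\epsilon}$ edges $e\in M$.

(B) $G_e<-\tau\delta$ for at least $p^{2-x^2/2-\epsilon}$ free pairs $e$.

If $x<\lambda_\gamma$ and $\tau>0$, then whp either (A) holds or the following condition fails:
$$G\succeq0,\qquad\max_uG_{uu}\le C_1,\qquad\max_{u\ne v}G_{uv}\le C_1\delta. \tag{6.2}$$

*Proof.* We condition on the independent randomness. Each pair belongs to $M$ with probability at most $z$, so $\mathbb E|M|\le p/(2L)$. Thus whp at least $p/2$ nodes are unmatched.

Given $M$, the burn-in data of the unmatched nodes are i.i.d. standard Gaussian vectors in $\mathbb R^N$. Let $\omega_u$ be their directions, and let $\mathcal U$ be the set of free pairs with $x\delta\le\langle\omega_u,\omega_v\rangle\le3\delta$. By rotation invariance these events are pairwise independent, so Chebyshev's inequality gives $|\mathcal U|\ge p^2q/10$ whp. Also $(\hat\Sigma_N)_{uu}=1+O(\delta)$ whp. Hence $(\hat\Sigma_N)_e\ge x\delta(1-\sqrt\delta)$ for all $e\in\mathcal U$.

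**Claim 1.** Whp, either (A) holds or $G_e<-\tau\delta$ for at least $(1-1/L)|\mathcal U|$ pairs $e\in\mathcal U$.

Since $\det\Omega=(1-\theta^2)^{|M|}$, the posterior law of $M$ given the burn-in sample is
$$\nu(M)\propto\prod_{e\in M}z_e,\qquad z_e=z(1-\theta^2)^{N/2}\exp\big(N\theta(\hat\Sigma_N)_e\big).$$
The set
$$\mathcal F=\big\{e:\ G_e\ge-\tau\delta,\ (\hat\Sigma_N)_e\ge x\delta(1-\sqrt\delta)\big\}$$
of pairs of distinct nodes is a function of the data. On $\mathcal F$ we have $z_e\ge\kappa$ for a deterministic $\kappa=p^{-1+(x^2-y^2)/2+o(1)}$.

Put $k=p^{1-y^2/2-\epsilon}$ and $m=p^2q/(10L)$. Let $\mathcal B$ be the set of matchings that contain fewer than $k$ pairs of $\mathcal F$ and leave at least $m$ pairs of $\mathcal F$ free. We add one edge at a time, as in the Georgii–Nguyen–Zessin identity. If $e$ is free, then $\nu(M\cup\{e\})=z_e\nu(M)$. Therefore
$$\kappa m\,\nu(\mathcal B)\le\sum_{M\in\mathcal B}\ \sum_{e\in\mathcal F\text{ free}}\nu(M\cup\{e\})\le k+1 .$$
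The last inequality holds because a matching $M'$ in the double sum occurs at most $|M'\cap\mathcal F|\le k+1$ times.

As $\kappa m=p^{1-y^2/2+o(1)}$, we get $\nu(\mathcal B)\le p^{-\epsilon+o(1)}$ for all data. So whp $M\notin\mathcal B$. If the second alternative of Claim 1 fails, then $\mathcal F$ contains at least $|\mathcal U|/L\ge m$ free pairs. Then $|M\cap\mathcal F|\ge k$, which gives (A). This proves Claim 1, and with it the first assertion.

Now let $x<\lambda_\gamma$ and $\tau>0$. Let $A$ be the adjacency matrix of $\mathcal U$. By Lemma B.2(b), applied given $M$, whp $\lambda_{\min}(A)\ge-o(pq\delta)$. Under (6.2) this implies
$$\operatorname{tr}(AG)\ge\lambda_{\min}(A)\operatorname{tr}G\ge-o(p^2q\delta).$$
But (6.2) and the second alternative of Claim 1 would give, for large $p$,
$$\operatorname{tr}(AG)\le2|\mathcal U|\delta\big(-\tau(1-1/L)+C_1/L\big)\le-\tau p^2q\delta/10 .$$
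These bounds are incompatible, so whp (6.2) forces (A). ∎

**Proof of Theorem 3.1.** We prove that the event in the theorem holds whp under the prior, for suitable $x$ and $y$. Some matching then does at least as well as the average.

Condition on $M$ and $\hat\Omega$, so that only the window is random. By regularity we may assume $\max_u|\hat\Omega_{uu}-1|\le\epsilon_p$ for a deterministic $\epsilon_p\to0$. All estimates below are uniform in the conditioning. Put
$$Q=\hat\Omega\Sigma\hat\Omega,\qquad \xi=\sqrt w\,(\hat\Omega\hat\Sigma_w\hat\Omega-Q),\qquad G=(\hat\Omega-I/2)^2 .$$

Suppose first that $Q_{uu}>(1+\sqrt\delta)\hat\Omega_{uu}$ for some $u$. With $\chi_w^2$ a chi-square variable on $w$ degrees of freedom,
$$\hat E_{uu}=\sqrt{\frac w2}\Big(\frac{Q_{uu}}{\hat\Omega_{uu}}\frac{\chi^2_w}{w}-1\Big)\ge\sqrt{w\delta/2}-O_{\mathbb P}(1).$$
Since $w\delta/L\to\infty$, the desired bound holds in this case.

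Otherwise $Q_{uu}\le1+o(1)$ for all $u$. We have $\Sigma=I+\theta A_M+O(\delta^2)$ in spectral norm, so $\|\hat\Omega_{:,u}\|^2\le1+o(1)$. Consequently
$$\|\hat\Omega_{:,u}-I_{:,u}\|^2=\|\hat\Omega_{:,u}\|^2-2\hat\Omega_{uu}+1=o(1).$$
It follows that $\|Q-I\|_{\ell_\infty}=o(1)$, that $\sigma_{uv}(\hat\Omega)=1+o(1)$ for $u\ne v$, and that $\hat\Omega(\Sigma-I)\hat\Omega=\theta A_M+o(\delta)$ entrywise. Since $Q-\hat\Omega=G-I/4+\hat\Omega(\Sigma-I)\hat\Omega$, every pair $e$ of distinct nodes satisfies
$$\hat E_e=(1+o(1))\Big[\sqrt w\big(G_e+\theta\,\mathbb 1(e\in M)\big)+\xi_e+o(\sqrt L)\Big]. \tag{6.3}$$

Apply Lemma A.2 to all pairs, using the signs of $G_e+\theta\mathbb 1(e\in M)$. This gives $\|\hat E\|_{\ell_\infty}\ge(2-o_{\mathbb P}(1))\sqrt L$.

Next apply Lemma A.2 to the pairs in (A) with positive signs, or to the pairs in (B) with negative signs. As $\sqrt w\,\delta\sim\rho\sqrt L$, we find that, up to $o_{\mathbb P}(1)$,
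$$\frac{\|\hat E\|_{\ell_\infty}}{\sqrt L}\ge\begin{cases}\rho(x+y-\tau)+\sqrt{2-y^2-2\epsilon}&\text{under (A)},\\[2pt] \rho\tau+\sqrt{4-x^2-2\epsilon}&\text{under (B)}.\end{cases} \tag{6.4}$$
Here $\epsilon$ is the arbitrarily small constant of Proposition 6.1. Take $y=\sqrt2\rho/s$, so that $\rho y+\sqrt{2-y^2}=\sqrt2\,s$.

For the first term of $\Lambda$, take $x=2\rho/s$, so that $\rho x+\sqrt{4-x^2}=2s$. At $\epsilon=0$ the two bounds in (6.4) add up to $(2+\sqrt2)s$. Choosing $\tau$ to make them equal gives $(1+1/\sqrt2)s$.

The second term matters only when $\gamma<1$. Take $0<x<\lambda_\gamma$, $\tau>0$ and $C_1>1\vee(\Lambda/\rho)$. The matrix $G$ is positive semidefinite, and $G_{uu}=1/4+o(1)$. If (6.2) fails, then some off-diagonal $G_e$ exceeds $C_1\delta$. Since $\xi_e=O_{\mathbb P}(1)$ for this pair, (6.3) gives $\hat E_e\ge\Lambda\sqrt L$ whp. If (6.2) holds, Proposition 6.1 gives (A). The first bound in (6.4) tends to $\sqrt2\,s+\rho\lambda_\gamma$ as $x\uparrow\lambda_\gamma$ and $\tau,\epsilon\downarrow0$.

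Finally, $\lim N/w<r_\star(\gamma)$ means $\Lambda>2$, whereas $\zeta_{\pi_0}\sim2\sqrt L$. ∎

**Proof of Corollary 3.1.** Take $\tau>0$ in the preceding proof. In case (a), $G$ has at most $p^{1+o(1)}$ nonzero entries, so (B) is impossible for $x<\sqrt2$ and small $\epsilon$. In case (b), $G$ vanishes on free pairs, so (B) is impossible for every $x<2$.

The first bound in (6.4) therefore approaches $\sqrt2\,s+\sqrt2\rho$ in case (a) and $\sqrt2\,s+2\rho$ in case (b). These exceed $2$ when $\rho^{-2}<8$ and $\rho^{-2}<7+4\sqrt3$, respectively. ∎

**Proof of Theorem 4.1.** Put $\Pi=\tilde\Omega-\Omega$, $V=\hat\Sigma_N-\Sigma$ and $W=\Omega V\Omega$. Whp $\tilde\Omega$ vanishes on non-edges and $\|\Pi\|_{\infty\to\infty}\le2dC_0\delta$. By Lemma A.1, whp $\|V\|_{\ell_\infty}=O(\delta)$ and $|W_{uv}|\le(2+o(1))\delta\sigma_{uv}$ for all $u,v$. We work on these events.

Expanding Step 2 gives
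$$B=\Omega-\Pi\Sigma\Pi-\tilde\Omega V\tilde\Omega=\Omega-W+O(\delta^2)\quad\text{entrywise}.$$
Also $\sigma_{uv}(\tilde\Omega)=\sigma_{uv}+O(\delta)$, and $\eta$ is 1-Lipschitz in each argument. So the matrix computed in Step 3 satisfies
$$S_{uv}=\eta(\Omega_{uv}-W_{uv};\lambda\delta\sigma_{uv})+O(\delta^2). \tag{6.5}$$
If $\lambda>2$, then $|B_{uv}|$ is below its threshold on every non-edge, and $S$ vanishes there.

**Claim 2.** There is a deterministic $\epsilon_p$ with $\delta\le\epsilon_p=o(1/L)$ such that $\|S-\Omega\|\le\epsilon_p$ whp. If $\lambda>\sqrt2$, we may take $\epsilon_p=O(\delta)$.

The vectors $\Omega X_i$ have covariance $\Omega$. Let $\omega_u$ be the direction of $((\Omega X_i)_u)_{i\le N}\in\mathbb R^N$, and let $T_{uv}=\langle\omega_u,\omega_v\rangle$. On any independent set of the graph of $\Omega$, the $\omega_u$ are i.i.d. uniform. For a non-edge,
$$T_{uv}=\frac{W_{uv}}{\sqrt{(\Omega_{uu}+W_{uu})(\Omega_{vv}+W_{vv})}}=\frac{W_{uv}}{\sigma_{uv}}+O(\delta^2).$$
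In particular $|T_{uv}|\le3\delta$.

Choose $x$ with $\lambda_\gamma<x<\min(\lambda,3)$, and with $x>\sqrt2$ if $\lambda>\sqrt2$. Call a non-edge *active* if $x\delta\le|T_{uv}|\le3\delta$. For large $p$, $S$ vanishes on inactive non-edges.

The graph has a proper coloring with $d$ colors. A node together with its non-neighbors of one color forms an independent set. Hence the number of active pairs in a row is a sum of at most $d$ binomial variables, each with at most $p$ trials and success probability $2q$.

Suppose $\lambda>\sqrt2$. Then $2pq\le p^{-c}$, and each binomial reaches $j$ with probability at most $(2pq)^j$. A union bound shows that whp every row has $O(1)$ active pairs. All entries of $S-\Omega$ are $O(\delta)$, so $\|S-\Omega\|=O(\delta)$. This also proves the assertion about row sparsity.

Suppose $\lambda\le\sqrt2$. Then $\gamma>0$, and the choice of $x$ gives
$$\delta\le p^{-c},\qquad pq\delta^2\le p^{-c}. \tag{6.6}$$
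By Chernoff's bound, whp each row has $O(pq+L)$ active pairs. Let
$$f(t)=\eta(t;\lambda\delta)\,\mathbb 1(|t|\le3\delta)/(3\delta).$$
Let $F$ have entries $f(T_{uv})$ on non-edges and zero elsewhere, and let $D$ be the diagonal part of $\Omega$. By (6.5),
$$\big\|S-\Omega+3\delta D^{1/2}FD^{1/2}\big\|_{\infty\to\infty}=O\big(\delta+\delta^2(pq+L)\big). \tag{6.7}$$

To bound $F$, mark each node independently with probability $1/2$. Let $\mathcal I$ be the set of marked nodes with no marked neighbor. It is an independent set, and $a_u=\mathbb P(u\in\mathcal I)\ge2^{-d}$. For nodes at distance at least three, the events $u\in\mathcal I$ and $v\in\mathcal I$ are independent.

So $\mathbb E_{\mathcal I}F_{\mathcal I\times\mathcal I}$ differs from $(a_uF_{uv}a_v)_{u,v}$ in at most $d^2$ entries per row, each by at most one. Jensen's inequality and Lemma B.2(a) give
$$\mathbb E\|F\|\le4^d\Big(d^2+\max_{\mathcal I}\mathbb E\|F_{\mathcal I\times\mathcal I}\|\Big)\le C\big(pq\delta+\sqrt{pqL}+L\big).$$
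With (6.6), (6.7) and Markov's inequality, this proves Claim 2 with $\epsilon_p=p^{-c'}$ for some $c'>0$.

Claim 2 gives $\|H\|=O(\epsilon_p)$. So whp the default of Algorithm 1 is not used, and $\|\hat\Omega-\Omega\|=O(\epsilon_p)$. This is (a).

By (2.1) and the identity $\Sigma-\tilde\Omega^{-1}=\Sigma\Pi\tilde\Omega^{-1}$,
$$\hat\Omega\Sigma\hat\Omega-\hat\Omega=S-\tilde\Omega+(\hat\Omega\Sigma)\,\Pi\,(\tilde\Omega^{-1}\hat\Omega)=S-\Omega+O(\delta\epsilon_p) \tag{6.8}$$
in spectral norm. If $\lambda>\sqrt2$, the same final expression holds for $\hat\Omega=S$, because $S\Sigma S-S=S-\Omega+(S-\Omega)\Sigma(S-\Omega)$. The rest of the proof covers both choices.

Let $V'=\hat\Sigma_w-\Sigma$, which is independent of $\hat\Omega$. Write
$$\hat\Omega V'\hat\Omega-\Omega V'\Omega=(\hat\Omega-\Omega)V'\hat\Omega+\Omega V'(\hat\Omega-\Omega).$$
By Lemma A.1, applied given the burn-in sample, whp all entries of this matrix are $O(\epsilon_p\sqrt{L/w})$. Moreover $\sigma_{uv}(\hat\Omega)=\sigma_{uv}(1+O(\epsilon_p))$, and whp $\|E\|_{\ell_\infty}=O(\sqrt L)$. Combining these facts with (6.5) and (6.8), whp
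$$\|\hat E-E^\circ\|_{\ell_\infty}=O(\epsilon_p\sqrt L)=o(L^{-1/2}), \tag{6.9}$$
where
$$E^\circ_{uv}=E_{uv}+\frac{\sqrt w}{\sigma_{uv}}\big[\eta(\Omega_{uv}-W_{uv};\lambda\delta\sigma_{uv})-\Omega_{uv}\big].$$

Put $Z_{uv}=\sqrt w\,W_{uv}/\sigma_{uv}$ and $b=\lambda\delta\sqrt w\sim\rho\lambda\sqrt L$. The matrix $Z$ is independent of $E$, and $E_{uv}-Z_{uv}$ has variance $1+w/N\to s^2$.

On the at most $dp$ entries in the support of $\Omega$, Lemma A.1 gives
$$|E^\circ_{uv}|\le|E_{uv}-Z_{uv}|+b\le(\sqrt2\,s+\rho\lambda+o_{\mathbb P}(1))\sqrt L .$$
On a non-edge, $E^\circ_{uv}=E_{uv}-\eta(Z_{uv};b)$. Checking the cases $Z_{uv}>b$, $|Z_{uv}|\le b$ and $Z_{uv}<-b$ shows that
$$|E^\circ_{uv}|\le|E_{uv}|\vee\big(|E_{uv}-Z_{uv}|-b\big)\le|E_{uv}|\vee(2s-\rho\lambda+o_{\mathbb P}(1))\sqrt L .$$
Therefore
$$\|E^\circ\|_{\ell_\infty}\le\|E\|_{\ell_\infty}\vee(\Lambda_\lambda+o_{\mathbb P}(1))\sqrt L. \tag{6.10}$$
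Lemma A.3 implies $\|E\|_{\ell_\infty}/\sqrt L\to2$ in probability, and (b) follows.

For (c), let $e^*$ maximize $|E_e|$. Whp it is a non-edge, because $|E_e|\le(\sqrt2+o_{\mathbb P}(1))\sqrt L$ on the support of $\Omega$. Since $e^*$ is independent of $Z$, Chebyshev's inequality gives $\mathbb P(|Z_{e^*}|>b)\le w/(Nb^2)\to0$. So whp $E^\circ_{e^*}=E_{e^*}$.

Together with (6.10) and $\Lambda_\lambda<2$, this shows that $\|E^\circ\|_{\ell_\infty}=\|E\|_{\ell_\infty}$ whp. The first statement of (c) now follows from (6.9). The second follows from Lemma A.3, since $|\zeta_\alpha-\zeta_{\pi_0}|\asymp L^{-1/2}$ for each fixed $\alpha\ne\pi_0$. ∎

**Proof of Corollary 4.1.** The first statement follows from (4.1) and Theorem 4.1(c). For the other two, use $S$ with $\lambda$ slightly above $\sqrt2$ or $2$, respectively. Then $\sqrt2\,s+\rho\lambda<2$ by the assumption on $N/w$. Also $2s-\rho\lambda\le2+\rho^2-\rho\lambda<2$. ∎

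**Proof of Proposition 4.1.** With $\Theta=\Omega'-\Omega$, we have $\Omega(\Sigma'-\Sigma)\Omega=-\Theta+\Theta\Sigma'\Theta$. This matrix is supported on $\mathcal S\times\mathcal S$, so $\|\Sigma'-\Sigma\|=O(\|\Delta\|_{\ell_\infty})$.

Let $e$ be an entry attaining $\|\Delta\|_{\ell_\infty}$. The numerator of $\hat E$ is $\sqrt w$ times
$$\hat\Omega(\Sigma'-\Sigma)\hat\Omega+(\hat\Omega\Sigma\hat\Omega-\hat\Omega)+\hat\Omega(\hat\Sigma_w-\Sigma')\hat\Omega .$$
By Theorem 4.1(a), the first term contributes $(1+o_{\mathbb P}(1))\sqrt w\Delta_e$ to $\hat E_e$. The third contributes $O_{\mathbb P}(1)$. By (6.5) and (6.8), the second contributes at most $(\rho\lambda+o_{\mathbb P}(1))\sqrt L$ in absolute value, and only $O_{\mathbb P}(1)$ if $e$ is a non-edge. Comparison with $\zeta_{\pi_0}\sim2\sqrt L$ finishes the proof. ∎

## Appendix A. Auxiliary technical results

Assumption 2.1 is in force throughout the appendices.

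- Lemma A.1 collects known tail bounds.
- Lemma A.2 bounds a maximum from below. It boosts a weak second moment estimate by concentration, a device due to Frieze [9].
- Lemma A.3 is Theorem 3.2 of [13]. We include a short proof by the Chen–Stein method, in the manner of [11].

**Lemma A.1.** Let $\Psi=\sum_ia_i(g_i^2-1)$, with $g_i$ independent standard normal variables.

(a) For $t>0$, $\;\mathbb P\big(\Psi>\sqrt{2t\operatorname{var}\Psi}+2t\max_i|a_i|\big)\le e^{-t}$.

(b) If $\Psi$ is the standardized sum of $w$ i.i.d. forms of this type, then $\mathbb P(\Psi\ge t)=(1+o(1))\,\mathbb P(g_1\ge t)$, uniformly over the forms and over $0\le t\le C\sqrt L$.

Part (a) is [4, Example 2.12]. Part (b) is Cramér's theorem under the cumulant bounds $|\operatorname{cum}_j(\Psi)|\le j!\,(C/\sqrt w)^{j-2}$; see [17, Chapter 2].

We use (a) in the following form. If $\operatorname{var}\Psi\le v+o(1)$ and $\max_i|a_i|=O(w^{-1/2})$, then $\mathbb P(|\Psi|\ge a\sqrt L)\le p^{-a^2/(2v)+o(1)}$. So the largest modulus among $O(p^\beta)$ such forms is at most $(\sqrt{2\beta v}+o_{\mathbb P}(1))\sqrt L$. This covers $\sqrt w\,h^\top(\hat\Sigma_w-\Sigma)h'$ and $\sqrt w\,h^\top(\hat\Sigma_N-\Sigma)h'$ for fixed vectors $h,h'$ of bounded length, and sums of two such terms.

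**Lemma A.2.** Let $Y_1,\dots,Y_w$ be i.i.d. $\mathcal N(0,Q)$ with $\|Q-I\|_{\ell_\infty}\le\epsilon_p\to0$, and put $\xi=w^{-1/2}\sum_i(Y_iY_i^\top-Q)$. Fix $\beta>0$. Let $\mathcal A$ be a set of at least $p^\beta$ unordered pairs of distinct nodes, with signs $\varsigma_e\in\{\pm1\}$. Then, uniformly over these choices,
$$\max_{e\in\mathcal A}\varsigma_e\xi_e\ge(\sqrt{2\beta}-o_{\mathbb P}(1))\sqrt L .$$

*Proof.* Call the maximum $\Phi$, and fix $0<a<\sqrt{2\beta}$. We have $\operatorname{cov}(\xi_{uv},\xi_{u'v'})=Q_{uu'}Q_{vv'}+Q_{uv'}Q_{vu'}$. This is $1+o(1)$ for equal pairs and $o(1)$ for distinct pairs.

By Lemma A.1(b), each event $\{\varsigma_e\xi_e\ge a\sqrt L\}$ has probability $p^{-a^2/2+o(1)}$. By Lemma A.1(a) applied to $\varsigma_e\xi_e+\varsigma_{e'}\xi_{e'}$, two distinct events occur together with probability at most $p^{-a^2+o(1)}$. The second moment inequality gives
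$$\mathbb P(\Phi\ge a\sqrt L)\ge p^{-o(1)}. \tag{A.1}$$

Write the data matrix as $\Gamma Q^{1/2}$, where $\Gamma$ is a $w\times p$ standard Gaussian matrix. The columns $c_u$ of $Q^{1/2}$ have length at most $\sqrt2$. The set $\{\Gamma:\max_u\|\Gamma c_u\|\le2\sqrt w\}$ has probability at least $1-pe^{-cw}\ge1-1/p$. On it, each function $w^{-1/2}\langle\Gamma c_u,\Gamma c_v\rangle$ is $6$-Lipschitz in the Frobenius norm, and hence so is $\Phi$.

Let $\tilde\Phi$ be a $6$-Lipschitz extension of this restriction to all $\Gamma$. By Gaussian concentration, $\tilde\Phi$ deviates from its median by more than $\epsilon\sqrt L$ with probability at most $2p^{-\epsilon^2/72}$. By (A.1), the median is at least $(a-\epsilon)\sqrt L$ for large $p$. So whp $\Phi=\tilde\Phi\ge(a-2\epsilon)\sqrt L$. ∎

**Lemma A.3.** For fixed $\alpha\in(0,1)$,
$$\zeta_\alpha^2=4L-\log(8\pi L)-2\log\log\frac1{1-\alpha}+o(1),$$
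and under the null hypothesis $\mathbb P(\|E\|_{\ell_\infty}\ge\zeta_\alpha)\to\alpha$ uniformly over $\mathcal C$.

*Proof.* The expansion follows from Lemma A.1(b). The $O(p)$ entries in the support of $\Omega$ are negligible by Lemma A.1(a). On a non-edge, $E_e$ has the law of $\vartheta_w$. So the number $J$ of unordered non-edges with $|E_e|\ge\zeta_\alpha$ has mean tending to $-\log(1-\alpha)$.

Call two non-edges *close* if an endpoint of one equals or is adjacent to an endpoint of the other. Each $E_e$ is independent of the family of entries indexed by non-edges not close to $e$. By [1, Theorem 1], $|\mathbb P(J=0)-e^{-\mathbb EJ}|\le b_1+b_2$. Here $b_1$ sums the products of exceedance probabilities over close pairs, and $b_2$ sums the joint exceedance probabilities over distinct close pairs.

There are $O(p^3)$ close pairs, so $b_1=O(1/p)$. If $E_e+E_{e'}$ and $E_e-E_{e'}$ both have variance at most $v$, the joint probability is at most $p^{-8/v+o(1)}$. Uncorrelated pairs have $v=2$ and contribute $p^{-1+o(1)}$ in total.

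By the covariance formula in Lemma A.2 with $Q=\Omega$, only $O(p^2)$ pairs are correlated. For these, $\operatorname{var}(E_e\pm E_{e'})=2\|\Omega^{1/2}A_\pm\Omega^{1/2}\|_F^2$ for symmetric matrices with $\|A_\pm\|_F\ge c$. Both variances are therefore at least some $c'>0$. They add up to $4$, so we may take $v=4-c'$. Thus $b_2\to0$. ∎

## Appendix B. Spectral bounds for thresholded inner products

Let $\omega_1,\dots,\omega_n$, with $n\le p$, be i.i.d. uniform on the unit sphere of $\mathbb R^N$. For bounded measurable $f:[-1,1]\to\mathbb R$, let $F_f$ have zero diagonal and off-diagonal entries $f(\langle\omega_u,\omega_v\rangle)$.

Related bounds appear in [8] for thresholded covariance matrices and in [15] for random geometric graphs. We follow the decoupling approach of [12]. Proposition 6.1 needs a one-sided bound of order $o(pq\delta)$, smaller than the two-sided bound of order $pq\delta$ in [15].

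We use two classical facts.

*Spherical harmonics* [2, Chapter 2]. The integral operator with kernel $f(\langle\omega,\omega'\rangle)$ has eigenvalues $\mu_j(f)=\mathbb E[f(T)P_j(T)]$, $j\ge0$. The $P_j$ are the orthogonal polynomials for the law of $T$, normalized by $P_j(1)=1$. They satisfy $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. The base of this power has modulus at most one, so
$$P_0=1,\qquad P_1(t)=t,\qquad|P_j(t)|\le t^2+\frac1{N-1}\quad(j\ge2). \tag{B.1}$$

*Rudelson's inequality* [18, Theorem 5.48]. For at most $p$ i.i.d. bounded random vectors $h_i$,
$$\Big(\mathbb E\Big\|\sum_ih_i\otimes h_i\Big\|\Big)^{1/2}\le C\sqrt{p\,\|\mathbb E\,h_1\otimes h_1\|}+C\sqrt{L\,\mathbb E\max_i\|h_i\|^2}. \tag{B.2}$$
The bound does not involve the dimension, so it extends to separable Hilbert spaces by finite-dimensional approximation.

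**Lemma B.1.**
$$\mathbb E\|F_f\|\le C\Big(p\sup_j|\mu_j(f)|+\sqrt{pL\,\mathbb Ef(T)^2}+L\sup|f|\Big).$$

*Proof.* For a uniformly random subset $\mathcal J$ of the indices, $F_f=4\,\mathbb E_{\mathcal J}(F_f)_{\mathcal J\times\mathcal J^c}$. So it suffices to treat a fixed $\mathcal J$.

Given $(\omega_u)_{u\in\mathcal J}$, the columns $h_v=(f(\langle\omega_u,\omega_v\rangle))_{u\in\mathcal J}$, $v\notin\mathcal J$, are i.i.d. Their second moment matrix $\Xi$ is the Gram matrix of the functions $f_u=f(\langle\omega_u,\cdot\rangle)$ in $L^2$ of the sphere. By (B.2) and Jensen's inequality,
$$\mathbb E\|(F_f)_{\mathcal J\times\mathcal J^c}\|\le C\sqrt{p\,\mathbb E\|\Xi\|}+C\sqrt{L\,\mathbb E\max_v\|h_v\|^2}.$$
Given $\omega_v$, $\|h_v\|^2$ is a sum of i.i.d. copies of $f(T)^2$. Chernoff's bound gives
$$\mathbb E\max_v\|h_v\|^2\le C\big(p\,\mathbb Ef(T)^2+L\sup f^2\big).$$

Finally, $\|\Xi\|=\|\sum_{u\in\mathcal J}f_u\otimes f_u\|$. The $f_u$ are i.i.d. with $\|f_u\|^2=\mathbb Ef(T)^2$, and $\mathbb E f_u\otimes f_u$ is the square of the integral operator. A second use of (B.2) yields
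$$\sqrt{\mathbb E\|\Xi\|}\le C\sqrt p\,\sup_j|\mu_j(f)|+C\sqrt{L\,\mathbb Ef(T)^2}.$$
Combining the three displays proves the lemma. ∎

**Lemma B.2.** Fix $x\in(0,3)$ and let $q$ be as in (6.1).

(a) If $f$ is odd, $|f|\le1$, and $f$ vanishes outside $\{x\delta\le|t|\le3\delta\}$, then $\mathbb E\|F_f\|\le C(pq\delta+\sqrt{pqL}+L)$.

(b) If $x<\lambda_\gamma$ and $f(t)=\mathbb 1(x\delta\le t\le3\delta)$, then $\lambda_{\min}(F_f)\ge-o_{\mathbb P}(pq\delta)$.

*Proof.* In (a), $\mu_0=0$ and $\mathbb Ef(T)^2\le2q$, while (B.1) gives $|\mu_j|\le Cq\delta$ for $j\ge1$. Apply Lemma B.1.

In (b), $\mu_0=q$ and $0\le\mu_1\le3q\delta$, while $|\mu_j|\le Cq\delta^2$ for $j\ge2$. Put $g(t)=f(t)-\mu_0-N\mu_1t$. Since $\mathbb ET^2=1/N$, this removes the components of degrees zero and one and leaves the others unchanged. Also $\mathbb Eg(T)^2\le q$ and $\sup|g|\le1+3Nq\delta$.

With $R$ the Gram matrix of the $\omega_u$,
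$$F_f=\mu_0(\mathbf 1\mathbf 1^\top-I)+N\mu_1(R-I)+F_g\succeq-\big(q+3Nq\delta+\|F_g\|\big)I .$$
By Lemma B.1,
$$\frac{q+3Nq\delta+\mathbb E\|F_g\|}{pq\delta}\le C\Big(\delta+\sqrt{\frac{L}{pq\delta^2}}+\frac{L}{pq\delta}+\frac{LN}p\Big).$$
The condition $x<\lambda_\gamma$ gives $pq\delta^2\ge p^c$ and $N\le p^{1-c}$, so the right side tends to zero. Markov's inequality finishes the proof. ∎

## References

[1] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.

[2] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

[3] V. Avanesov and N. Buzun. Change-point detection in high-dimensional covariance structure. *Electron. J. Stat.* 12, 2018.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

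[5] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46, 2018.

[6] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.

[7] T. Cai, W. Liu and Y. Xia. Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108, 2013.

[8] Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17, 2016.

[9] A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.

[10] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9, 2015.

[11] T. Jiang. The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* 14, 2004.

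[12] C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.

[13] H. Keshavarz and G. Michailidis. Online detection of local abrupt changes in high-dimensional Gaussian graphical models. arXiv:2003.06961, 2020.

[14] H. Keshavarz, G. Michailidis and Y. Atchadé. Sequential change-point detection in high-dimensional Gaussian graphical models. arXiv:1806.07870, 2018.

[15] S. Liu, S. Mohanty, T. Schramm and E. Yang. Local and global expansion in random geometric graphs. arXiv:2210.00158, 2022.

[16] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.

[17] L. Saulis and V. A. Statulevičius. *Limit Theorems for Large Deviations.* Kluwer, 1991.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

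[19] Y. Xia, T. Cai and T. T. Cai. Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* 102, 2015.
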